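# The Price of Robustness in Entropy Estimation for Hölder Densities Bounded Away from Zero

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate the entropy of an $s$-Hölder density on $[0,1]^d$, lying between two known positive constants, when a fraction $\epsilon\le 1/2$ of the sample is contaminated and neither $s$ nor $\epsilon$ is known. An estimator is called robust if its error at the uniform density is of order $n^{-1/2}+\epsilon$ for every $\epsilon$. In Huber's model we construct one estimator that is rate optimal among robust estimators, for all $s$ and $\epsilon$ at once. Its worst-case error, in probability, has the exact order
$$n^{-1/2}+n^{-3s/(2s+d)}+\big\{\epsilon/(n\log n)^2\big\}^{s/(s+d)}+\epsilon .$$
Against an adversary who sees the sample, the corresponding order is $n^{-1/2}+n^{-2s/d}+\epsilon$. For $s<d/4$, robustness thus costs a power of $n$ even on clean data, and the power depends on the contamination model.

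## 1. Introduction and estimation

Consider a random vector with density $f(\cdot)$ on $[0,1]^d$, $d\ge1$. Its differential entropy [Shannon (1948)] is
$$H(f):=\int\varphi(f(x))\,dx,\qquad \varphi(t):=-t\log t. \tag{1.1}$$

The estimation of $H(f)$ from a clean sample is well understood. Spacings were used by Vasicek (1976), and efficient nearest neighbour estimators are due to Berrett, Samworth and Yuan (2019). For densities of smoothness $s$ that are bounded away from zero, the minimax rate is
$$n^{-1/2}+n^{-4s/(4s+d)} \tag{1.2}$$
[Birgé and Massart (1995), Laurent (1996), Kerkyacharian and Picard (1996)]. Han, Jiao, Weissman and Wu (2020) discuss (1.2) in general dimension and treat densities that may vanish. Ignorance of $s$ costs at most a logarithmic factor in problems of this kind [Efromovich and Low (1996), Mukherjee, Tchetgen Tchetgen and Robins (2015)].

Bouzebda, Elhattab, Keziou and Lounis (2011) introduced a univariate estimator built on the quantile density, and raised a different question. Which estimator recovers $H(f)$ best when the observations $X_1,\dots,X_n$ are drawn independently from Huber's (1964) mixture
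$$\mu=(1-\epsilon)f+\epsilon G\,? \tag{1.3}$$
Their simulations keep the same tuning for clean and contaminated normal samples, and one estimator comes first in both cases. This leads us to ask whether an estimator that is not told $\epsilon$ can be both robust and optimal on clean data. If it cannot, we ask for the best accuracy compatible with robustness. This is a nonparametric form of Hampel's (1974) problem of minimizing the risk under a bound on the gross-error sensitivity.

Several neighbouring problems have been studied. Chen, Gao and Ren (2016) developed minimax theory for (1.3). Liu and Gao (2019) showed that a density at a point cannot be estimated adaptively in both $s$ and $\epsilon$ when $G$ is arbitrary. For testing a discrete distribution, Acharya, Sun and Zhang (2021) found the optimal rate against an adversary who sees the sample. Tolerant testing rates were found, up to logarithms, by Canonne, Jain, Kamath and Li (2022) and by Kania, Manole, Wasserman and Balakrishnan (2025). Canonne, Hopkins, Li, Liu and Narayanan (2023) separated oblivious from adaptive contamination in Gaussian mean testing. These works do not answer the question above.

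We answer it, up to constant factors, for Hölder densities bounded away from zero and infinity. The mechanism is as follows. Oscillations of $f(\cdot)$ on cells of volume less than $1/n$ reveal themselves through an excess of close pairs of observations. Outliers can also create close pairs. However, independent outliers that create many pairs from little mass must create close triples too. A statistic of triples therefore gives an observable bound on the harm done to a statistic of pairs.

We now define the estimator. Fix $0<b<1<B$, the known bounds on $f(\cdot)$. Put $N:=n/4$ and draw independent Poisson variables $N_1,N_2$ with mean $N$. Let $\Pi_1$ consist of the first $N_1$ observations and $\Pi_2$ of the next $N_2$.

For $k$ a power of $2^d$, let $\mathcal I_k$ be the partition of $[0,1]^d$ into $k$ equal cubes. Let $K_k(x,y)$ be the kernel of the orthogonal projection onto the functions that are polynomials of degree at most $\lfloor d/4\rfloor$ on each cube. For a finite measure $\nu$, write $K_k\nu:=\int K_k(\cdot,y)\,d\nu(y)$. Densities are identified with their measures.

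Let $\mathcal K_n$ be the set of powers of $2^d$ in $[BN,\,N^{3/2}/\log N]$. To each level $k\in\mathcal K_n$ attach
$$r:=\frac kN,\qquad \sigma:=\frac{k}{N^{3/2}},\qquad L:=\max\Big\{1,\ \min\Big(\frac rB,\ \frac1{64}\log\frac1\sigma\Big)\Big\},$$
and let $m$ be the largest power of $2^d$ not exceeding $k^{2/3}$. The pilot estimator $g(\cdot)$ at level $k$ is $N^{-1}\sum_{X\in\Pi_1}K_m(\cdot,X)$, truncated to $[b/2,B]$.

For $I\in\mathcal I_k$, put $\bar g_I:=k\int_Ig$ and $w:=\varphi''(g)/2$, and define
$$Q_I(\nu):=2\int_I w\,(K_k\nu-g)\,d\nu-\int_I w\,\{(K_k\nu)^2-g^2\}\,dx,\qquad Y_I(\nu):=\frac1k\{k\nu(I)-\bar g_I\}^3 .$$
Both are polynomials of the form
$$F(\nu)=\sum_{j=0}^pk^{j-1}\int_{I^j}F_j\,d\nu^{\otimes j}, \tag{1.4}$$
with $p=2$ and $p=3$ respectively. The functions $F_j$ are bounded by a constant depending only on $b,B,d$.

We damp these polynomials on heavily loaded cubes. Define $V(\cdot)$ and the coefficients $v(j)$ by
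$$V(x):=e^{-x}\Big(\frac{\sin\sqrt{Lx}}{\sqrt{Lx}}\Big)^4=e^{-x}\sum_{j\ge0}v(j)\frac{x^j}{j!}.$$
Let $J_I$ be the number of observations of $\Pi_2$ in $I$. For $F$ as in (1.4), put
$$\langle F\rangle:=\frac1k\sum_{j=0}^{\min(p,J_I)}r^j\,v(J_I-j)\sum F_j(X_{i_1},\dots,X_{i_j}).$$
The inner sum is over ordered $j$-tuples, with distinct indices, of observations of $\Pi_2$ in $I$. Set $\widehat Q_I:=\langle Q_I\rangle/V(\bar g_I/r)$ and $\widehat Y_I:=\langle Y_I\rangle$. The estimator at level $k$ and its observable error bound are
$$\widehat H_{k;n}:=\int\{\varphi(g)-g\varphi'(g)\}\,dx+\frac1N\sum_{X\in\Pi_2}\varphi'(g(X))+\sum_I\widehat Q_I, \tag{1.5}$$
$$\widehat E_k:=\Big|\sum_I\widehat Y_I\Big|+\widehat t_k,\qquad \widehat t_k:=\sigma+\frac1\sigma\sum_I\big(r\widehat Q_I^2+\widehat Y_I^2\big). \tag{1.6}$$
Finally, for a constant $M$, let $\hat k$ minimize over $\mathcal K_n$ the criterion
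$$\Psi_k:=M\widehat E_k+\max_{l\in\mathcal K_n,\ l\ge k}\big(|\widehat H_{l;n}-\widehat H_{k;n}|-M\widehat E_l\big)_+ ,$$
and put
$$\widehat H_n:=\widehat H_{\hat k;n}. \tag{1.7}$$
All estimators are set to $0$ if $N_1+N_2>n$ or if $\mathcal K_n$ is empty.

The second-order expansion behind (1.5) is that of Birgé and Massart (1995) and Laurent (1996). Gaining a factor $\log n$ by unbiased estimation of a well-chosen function of a Poisson mean is an idea of Jiao, Venkat, Han and Weissman (2015) and Wu and Yang (2016). The selection rule has the form proposed by Goldenshluger and Lepski (2011). It is the bound (1.6) that allows this rule to work with $\epsilon$ unknown.

Section 2 states the results for Huber's model, and Section 3 treats adversarial contamination. The rates are compared in Section 4 and carried over to the divergence from normality in Section 5. Section 6 lists limitations and open questions. The proofs are collected in Section 7.

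## 2. Main results

For $s,R>0$, let $\Sigma(s,R)$ be the set of densities on $[0,1]^d$ that satisfy the following conditions.

- **(F.1)** $b\le f\le B$.
- **(F.2)** $\|f-1\|_{C^s}\le R$.

Here $\|\cdot\|_{C^s}$ is the usual Hölder norm. It bounds the derivatives up to order $\lceil s\rceil-1$ and the Hölder constants, of exponent $s+1-\lceil s\rceil$, of the derivatives of that order.

We write $\mathbb P_{f,\epsilon,G}$ for the law of a sample from (1.3). Throughout, $\epsilon\in[0,1/2]$ and $G$ is any probability measure on $[0,1]^d$. Estimators may be randomized. Robustness of a sequence $\widetilde H_n$ is required only at the uniform density $\mathbf 1$, for which $H(\mathbf 1)=0$.

- **(R.1)** There is a constant $A\ge1$ such that, for all large $n$,
$$\sup_{\epsilon,G}\ \mathbb P_{\mathbf 1,\epsilon,G}\big\{|\widetilde H_n|>A(n^{-1/2}+\epsilon)\big\}\le\frac14 .$$

Define
$$\rho_n(s,\epsilon):=n^{-1/2}+n^{-3s/(2s+d)}+\Big(\frac{\epsilon}{(n\log n)^2}\Big)^{s/(s+d)}+\epsilon. \tag{2.1}$$
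The third term is a weighted geometric mean of $\epsilon$ and $(n\log n)^{-2s/d}$. Hence $\rho_n(s,\epsilon)\asymp n^{-1/2}+\epsilon$ when $s\ge d/4$.

**Theorem 2.1.** *There is a constant $M=M(b,B,d)$ for which the estimator (1.7) satisfies, for every $s,R>0$,*
$$\lim_{\lambda\to\infty}\ \limsup_{n\to\infty}\ \sup_{f\in\Sigma(s,R)}\ \sup_{\epsilon,G}\ \mathbb P_{f,\epsilon,G}\big\{|\widehat H_n-H(f)|>\lambda\rho_n(s,\epsilon)\big\}=0 .$$
*In particular $\widehat H_n$, which does not depend on $s$, $R$ or $\epsilon$, fulfils (R.1).*

No robust estimator improves on this rate, even at a single pair $(s,\epsilon)$ for which it was designed.

**Theorem 2.2.** *Let $\widetilde H_n$ fulfil (R.1), and let $s,R>0$. There is a constant $c>0$ such that, for all large $n$ and every $\epsilon\in[0,1/2]$,*
$$\sup_{f\in\Sigma(s,R)}\ \sup_G\ \mathbb P_{f,\epsilon,G}\big\{|\widetilde H_n-H(f)|\ge c\,\rho_n(s,\epsilon)\big\}\ge\frac13 .$$

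Both theorems are proved in Section 7.

**Remark 2.3.** An estimator that is rate optimal for all $\epsilon$ on one class with $s\ge d/4$ fulfils (R.1). By Theorem 2.2 with $\epsilon=0$, it then misses (1.2) by a power of $n$ on every class with $s<d/4$. So full adaptation to $(s,\epsilon)$ is impossible, even up to logarithmic factors.

**Remark 2.4.** Let $s<d/4$, and let $A=A_n$ in (R.1) grow, with $A_n=o(n^{(d-4s)/(2d+8s)})$. The proof of Theorem 2.2 shows that the worst-case error on clean data is at least of order $(A_n^2n^3)^{-s/(2s+d)}$. This is still of larger order than (1.2). Attaining the clean minimax rate therefore requires a polynomially large constant in (R.1).

**Remark 2.5.** The proofs use only that $\varphi\in C^3[b/2,B]$ and, for the lower bounds, that $\varphi''(1)\ne0$. All results thus hold for any such functional $\int\varphi(f)$, with $\widetilde H_n$ centred at $\varphi(1)$ in the robustness conditions. This covers $\int f^\alpha$ for $\alpha\ne0,1$.

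## 3. Adversarial contamination

Suppose now that a clean sample is drawn from $f(\cdot)$. An adversary inspects it and replaces at most $\epsilon n$ observations by points of its choice, possibly at random. Write $\mathbb P_{f,\mathcal A}$ for the law of the resulting data under the strategy $\mathcal A$, and $\mathfrak A_\epsilon$ for the set of such strategies.

- **(R.2)** There is a constant $A\ge1$ such that, for all large $n$,
$$\sup_{\epsilon}\ \sup_{\mathcal A\in\mathfrak A_\epsilon}\ \mathbb P_{\mathbf 1,\mathcal A}\big\{|\widetilde H_n|>A(n^{-1/2}+\epsilon)\big\}\le\frac14 .$$

This adversary can create pairs without creating triples, and nothing is gained by going beyond the first level. Put $k_1:=\min\mathcal K_n$ and
$$\rho_n^*(s,\epsilon):=n^{-1/2}+n^{-2s/d}+\epsilon .$$

**Theorem 3.1.** *Let $s,R>0$.*

*(i) The estimator $\widehat H_{k_1;n}$ satisfies $|\widehat H_{k_1;n}-H(f)|=O_{\mathbb P}(\rho_n^*(s,\epsilon))$, uniformly in $f\in\Sigma(s,R)$, $\epsilon\in[0,1/2]$ and $\mathcal A\in\mathfrak A_\epsilon$. In particular it fulfils (R.2).*

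*(ii) If $\widetilde H_n$ fulfils (R.2), there is a constant $c>0$ such that, for all large $n$ and every $\epsilon\in[0,1/2]$,*
$$\sup_{f\in\Sigma(s,R)}\ \sup_{\mathcal A\in\mathfrak A_\epsilon}\ \mathbb P_{f,\mathcal A}\big\{|\widetilde H_n-H(f)|\ge c\,\rho_n^*(s,\epsilon)\big\}\ge\frac13 .$$

## 4. A comparison of the rates

For $s\ge d/4$, robustness does not affect the rate. For $s<d/4$, the best error on clean data is of order $n^{-\gamma}$, with $\gamma$ given in Table 1. The three exponents coincide at $s=d/4$ and are strictly ordered below it.

| Requirement | $\gamma$ | $s=1,\ d=6$ | $s=1,\ d=10$ | $s=1,\ d=20$ |
|---|---|---|---|---|
| None | $4s/(4s+d)$ | $2/5$ | $2/7$ | $1/6$ |
| (R.1) | $3s/(2s+d)$ | $3/8$ | $1/4$ | $3/22$ |
| (R.2) | $2s/d$ | $1/3$ | $1/5$ | $1/10$ |

*Table 1. Optimal exponents on uncontaminated samples.*

For $s<d/4$, the rate (2.1) has three regimes.

1. Contamination has no effect on the rate up to $\epsilon\asymp n^{-(d-s)/(2s+d)}\log^2n$.
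2. From there to $\epsilon\asymp(n\log n)^{-2s/d}$, the third term dominates. Inside this range the error is of larger order than the clean error plus $\epsilon$.
3. Beyond that point the error is of order $\epsilon$.

## 5. Divergence from normality

Let $Z$ have density $p(\cdot)$ on $\mathbb R^d$, and apply the standard normal distribution function to each coordinate. The image has a density $f(\cdot)$ on the unit cube, and $-H(f)$ is the Kullback–Leibler divergence of $p(\cdot)$ from the standard normal law. The transformation preserves both contamination models, and our lower bounds put no mass on the boundary of the cube.

Theorems 2.1, 2.2 and 3.1 therefore apply to this divergence whenever $f\in\Sigma(s,R)$. Condition (R.1) then concerns contaminated standard normal samples, the type of data simulated by Bouzebda et al. (2011). The normal law here is fully specified.

## 6. Concluding remarks and future works

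Under (F.1–2), the class of robust entropy estimators has a member with the best rate for every smoothness and every contamination level. The results concern rates in probability. The constants have not been optimized, and we make no claim about small samples.

Densities that may vanish, and normal laws with unknown mean and covariance, are not covered. We have also not proved an upper bound matching Remark 2.4 when $A_n\to\infty$.

## 7. Proofs

Throughout this section, $a:=s/d$.

### Proof of Theorem 2.1

For $s>d/4$, the class $\Sigma(s,R)$ lies in some $\Sigma(d/4,R')$. We may therefore assume $a\le1/4$. In this proof, $C$ denotes constants that depend only on $b,B,d$.

Since $\mathbb P(N_1+N_2>n)\to0$, we may treat $\Pi_1$ and $\Pi_2$ as independent Poisson processes with intensity $N\mu$. The symbols $\mathbb E_2$, $\mathbb P_2$ and $\mathrm{Var}_2$ are conditional on $\Pi_1$. Put $h:=(1-\epsilon)f$, so that $b/2\le h\le B$, and put $u:=h-g$. Bars denote averages over a cube. Fix $\lambda\ge1$.

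The kernel $K_k(x,y)$ is bounded by $Ck$ and vanishes unless $x$ and $y$ lie in the same cube. Thus $\|h-K_kh\|_\infty\le C$. Taylor's formula gives, with $R_1=R_1(s,R,d)$,
$$e_k:=\|h-K_kh\|_\infty^2+\|h-K_mh\|_\infty^3\le R_1k^{-2a}.$$
The definitions give
$$\sigma^2=r^3/k=r^2/N,\qquad 1\le L\le r/B,\qquad e^{64L}\le C/\sigma. \tag{7.1}$$
We have $(\sin z/z)^4=\mathbb E\cos(zU)$, where $U$ is a sum of four independent uniform variables on $[-1,1]$. Using $|U|\le4$, $\mathbb EU^2=4/3$ and $(2j)!\ge2^jj!^2$, we obtain
$$|v(j)|\le\frac{(8L)^j}{j!},\quad |V'|\le2L,\quad 0\le V(x)\le\min\{1,(Lx)^{-2}\},\quad V\ge\frac16\ \text{ on }[0,B/r]. \tag{7.2}$$
Finally, put
$$y_I:=k\epsilon G(I),\qquad x_I:=N\mu(I)=\frac{\bar h_I+y_I}{r},\qquad V_I:=V(x_I),\qquad \Gamma_k:=\frac1k\sum_Iy_I^3V_I .$$
Since $k^{-1}\sum_Iy_I=\epsilon$, (7.2) yields
$$\Gamma_k\le\epsilon\,(r/L)^2. \tag{7.3}$$

**Step 1: the pilot.** Split $\Pi_1$ into a clean process with intensity $Nh$ and a process of $N_*$ outliers, where $\mathbb EN_*=\epsilon N$. The untruncated pilot is $K_mh+\eta+\zeta$, where $\eta$ is the centred clean contribution and $\int|\zeta|\le CN_*/N$. Truncation moves the pilot towards $h$ and makes $|u|\le B$. Hence
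$$|u|^3\le C\big(|h-K_mh|^3+|\eta|^3+|\zeta|\big).$$

For $2\le j\le6$, the $j$-th cumulant of $\eta(x)$ is at most $C(m/N)^{j-1}$ in modulus. As $m\le N$, this gives $\mathbb E\eta(x)^6\le C(m/N)^3\le C\sigma^2$. The restrictions of $\eta$ to the cubes of $\mathcal I_m$ are independent. So $\int|\eta|^3$ has mean at most $C\sigma$ and variance at most $C\sigma^2/m$.

Apply Chebyshev's inequality at each level, and Markov's inequality once to $N_*$. This gives an event $\Omega_1$, independent of $\Pi_2$ and of probability at least $1-1/\lambda-o(1)$, on which
$$\theta_k:=\int|u|^3\le C(e_k+\sigma+\lambda\epsilon)\qquad\text{for all }k\in\mathcal K_n. \tag{7.4}$$

**Step 2: second moments.** Let $S$ be $\widehat Q_I$ with $p=2$, or $\widehat Y_I$ with $p=3$, and write $J=J_I$. By (7.2),
$$|S|\le\frac Ck\sum_{j\le\min(p,J)}r^jJ^j\,\frac{(8L)^{J-j}}{(J-j)!}.$$
Since $L\le r$ and $(i+3)^3\le C2^i$, it follows that
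$$|S|\le\frac Ckr^J\quad\text{if }J\le p,\qquad |S|\le\frac Ckr^p\,\frac{(16L)^i}{i!}\quad\text{if }J=p+i. \tag{7.5}$$
Put $Z_I:=r\widehat Q_I^2+\widehat Y_I^2$ and $t_k:=\mathbb E_2\widehat t_k\ge\sigma$. By (7.5) and (7.1),
$$Z_I\le C\sigma^4e^{32L}\le C\sigma^{7/2}.$$
Given $\Pi_1$, the cubes are independent. Therefore $\mathrm{Var}_2\,\widehat t_k\le C\sigma^{5/2}t_k$, and
$$\mathbb P_2(\widehat t_k<t_k/2)\le C\sigma^{3/2}. \tag{7.6}$$
The definition of $t_k$ and the inequality $1/N\le\sigma t_k/r$ give
$$\mathrm{Var}_2\sum_I\widehat Y_I\le\sigma t_k,\qquad \mathrm{Var}_2\,\widehat H_{k;n}\le C\sigma t_k/r. \tag{7.7}$$

We next bound $t_k$. If $y_I\le B$, then $x_I\le2B/r$. By (7.5) and $\sum_iz^i/i!^3\le\exp(3z^{1/3})$,
$$\mathbb E_2S^2\le\frac C{k^2}\Big\{\sum_{j<p}r^{2j}x_I^j+r^{2p}x_I^p\sum_{i\ge0}\frac{(256L^2x_I)^i}{i!^3}\Big\}\le\frac{Cr^p\omega_k}{k^2},$$
where $\omega_k:=\exp\{C(L^2/r)^{1/3}\}$. These cubes contribute at most $C\sigma^2\omega_k$ to $\sum_I\mathbb E_2Z_I$.

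If $y_I>B$, then $\mathbb P(J_I\ge1)\le2y_I/r$, so $\mathbb E_2Z_I\le Cr/k^2+C\sigma^{7/2}y_I/r$. These cubes contribute at most $C\sigma^2+C\epsilon N\sigma^{7/2}$. Since $N\sigma^2=r^2$ and $\sigma^{1/2}\le C/L^2$, we conclude that
$$t_k\le C\sigma\omega_k+C\epsilon(r/L)^2. \tag{7.8}$$

**Step 3: conditional means.** If $J$ is Poisson with mean $x$, then $\mathbb E\{J(J-1)\cdots(J-j+1)v(J-j)\}=x^jV(x)$. Conditioning on $J_I$ thus gives
$$\mathbb E_2\langle F\rangle=F(\mu)V_I .$$
In particular, $\mathbb E_2\widehat Y_I=k^{-1}(\bar u_I+y_I)^3V_I$. For $y\ge0$ and real $z$,
$$y^3/4-|z|^3\le(y+z)^3\le4y^3+4|z|^3.$$
With Jensen's inequality, this gives
$$\Gamma_k/4-\theta_k\le\mathbb E_2\sum_I\widehat Y_I\le4\Gamma_k+4\theta_k. \tag{7.9}$$

For the quadratic term, direct expansion shows that
$$Q_I(h)=\int_Iw\,\{u^2-(h-K_kh)^2\}\,dx,\qquad |Q_I(h)|\le C/k .$$
By (1.4) and (7.2),
$$|Q_I(\mu)-Q_I(h)|\le\frac Ck(y_I+y_I^2),\qquad \Big|\frac{V_I}{V(\bar g_I/r)}-1\Big|\le C(|\bar u_I|+y_I).$$
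Since $|\bar u_I|\int_Iu^2\le\int_I|u|^3$, we get
$$\Big|\mathbb E_2\widehat Q_I-\int_Iwu^2\Big|\le C\int_I|u|^3+\frac Ck\big(e_k+y_I+y_I^2V_I\big).$$
The Cauchy–Schwarz inequality and $V_I\le1$ give $k^{-1}\sum_Iy_I^2V_I\le\sqrt{\epsilon\Gamma_k}$.

The first two terms of (1.5) have conditional mean within $C\epsilon$ of $\int\{\varphi(g)+\varphi'(g)u\}$. Also $|\int\varphi(h)-H(f)|\le C\epsilon$. Expanding $\varphi(h)$ around $g$ now yields
$$|\mathbb E_2\widehat H_{k;n}-H(f)|\le C\big(\theta_k+e_k+\epsilon+\sqrt{\epsilon\Gamma_k}\big). \tag{7.10}$$

**Step 4: an error bound valid at all levels.** By (7.7) and $t_k\ge\sigma=rN^{-1/2}$,
$$\mathbb P_2\big\{|\widehat H_{k;n}-\mathbb E_2\widehat H_{k;n}|>t_k+\lambda N^{-1/2}\big\}\le\frac C{r+\lambda}\le\frac C{\sqrt{r\lambda}}. \tag{7.11}$$
We claim that
$$\mathbb P_2\Big\{\sqrt{\epsilon\Gamma_k}>\lambda\epsilon+t_k+8\theta_k+16\Big|\sum_I\widehat Y_I\Big|\Big\}\le\frac{256}\lambda\,\frac{\sigma\epsilon}{(\sigma+\epsilon)^2}. \tag{7.12}$$
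The event is empty unless $\sqrt{\epsilon\Gamma_k}>\lambda\epsilon+t_k+8\theta_k$, so assume this inequality. Then $\epsilon>0$ and
$$\Gamma_k\ge\frac{(\lambda\epsilon+t_k)^2}\epsilon\ge\epsilon,\qquad \Gamma_k\ge\sqrt{\epsilon\Gamma_k}\ge8\theta_k .$$
By (7.9), the conditional mean of $\sum_I\widehat Y_I$ is at least $\Gamma_k/8$. On the event in (7.12), this sum is less than $\Gamma_k/16$. Chebyshev's inequality bounds the probability by
$$\frac{256\,\sigma t_k}{\Gamma_k^2}\le\frac{256\,\sigma t_k\epsilon^2}{(\lambda\epsilon+t_k)^4}\le\frac{256}\lambda\,\frac{\sigma\epsilon}{(\sigma+\epsilon)^2},$$
which proves the claim.

Along $\mathcal K_n$, both $r$ and $\sigma$ are geometric progressions, with $r\ge1$ and $\sigma\le1/\log N$. The bounds (7.6), (7.11) and (7.12) therefore sum to at most $C\lambda^{-1/2}+o(1)$, uniformly in $f,\epsilon,G$. Put
$$\beta_k:=R_1k^{-2a}+\lambda\epsilon+\lambda N^{-1/2}.$$
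Together with (7.4) and (7.10), these bounds show that, with probability at least $1-C\lambda^{-1/2}-o(1)$,
$$|\widehat H_{k;n}-H(f)|\le M(\beta_k+\widehat E_k)\qquad\text{for all }k\in\mathcal K_n. \tag{7.13}$$
Here $M$ depends only on $b,B,d$. We use this $M$ in (1.7).

**Step 5: selection and rate.** For any two levels, $|\widehat H_{l;n}-\widehat H_{k;n}|\le\Psi_k+\Psi_l$. Since $\beta_k$ decreases in $k$, (7.13) implies $\Psi_k\le2M(\beta_k+\widehat E_k)$. As $\Psi_{\hat k}\le\Psi_k$, it follows that
$$|\widehat H_n-H(f)|\le5M\min_{k\in\mathcal K_n}(\beta_k+\widehat E_k).$$
By (7.7) and (7.9), $\mathbb E_2\widehat E_k\le4\Gamma_k+4\theta_k+2t_k$. Apply Markov's inequality at one nonrandom level $k$, and use (7.3), (7.4) and (7.8). Uniformly in $f,\epsilon,G$ and in the choice of $k$, we obtain
$$|\widehat H_n-H(f)|+|\widehat H_{k;n}-H(f)|=O_{\mathbb P}\big(k^{-2a}+\sigma\omega_k+\epsilon(r/L)^2\big). \tag{7.14}$$

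If $a=1/4$, take $k=k_1$. Then $r$, $L$ and $\omega_k$ are bounded, and the rate is $n^{-1/2}+\epsilon$.

If $a<1/4$, take the largest power of $2^d$ not exceeding
$$\min\Big[N^{3/(4a+2)},\ \max\Big\{N\log N,\ \big((N\log N)^2/\epsilon\big)^{1/(2a+2)}\Big\}\Big],$$
with $1/0=\infty$. Since $1<3/(4a+2)<3/2$, this level belongs to $\mathcal K_n$ for large $n$, and $L\asymp\log N$. Substitution shows that $k^{-2a}$ and $\epsilon(r/L)^2$ are $O(\rho_n(s,\epsilon))$, and that $\sigma\le N^{-3a/(2a+1)}$.

If $r\ge L^2$, then $\omega_k$ is bounded. Otherwise,
$$\sigma\omega_k\le N^{-1/2}L^2\exp(CL^{1/3})=N^{-1/2+o(1)}=o\big(N^{-3a/(2a+1)}\big).$$
In both cases (7.14) gives the theorem. $\Box$

### Proof of Theorem 2.2

It suffices to obtain each term of (2.1) separately. A contamination of level less than $\epsilon$ is also one of level $\epsilon$, because part of $f(\cdot)$ can be moved into $G$.

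Fix a nonzero smooth function $\psi$ with $0\le\psi\le1$, supported in the interior of the unit cube. Put $\alpha_1:=\int\psi$ and $\alpha_2:=\int\psi^2>\alpha_1^2$. From here on, $C$ does not depend on $n$, $\epsilon$, or the quantities $A$, $D$, $c_1$ used below.

**Step 1: the terms $n^{-1/2}$ and $\epsilon$.** Let $f_t:=1+t(\psi-\alpha_1)$. For a small fixed $t_0>0$ and $t\in[t_0,2t_0]$, we have $f_t\in\Sigma(s,R)$, and $dH(f_t)/dt$ is bounded away from zero.

If $t=t_0+cn^{-1/2}$ with $c$ small, the samples from $f_t$ and $f_{t_0}$ are within total variation distance $0.1$. If $t=t_0+c\epsilon$ with $c$ small, then $f_t\ge(1-\epsilon/100)f_{t_0}$, so $f_t$ is a contamination of $f_{t_0}$ of level $\epsilon/100$. Le Cam's two-point argument gives both terms. This settles $a\ge1/4$, and we now assume $a<1/4$.

**Step 2: a reduction.** Let $\psi_I$ be the copy of $\psi$ rescaled to $I\in\mathcal I_k$. For $z=(z_I)$ with all $z_I\ge-1/2$, put
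$$p_z:=1+\sum_Iz_I\psi_I,\qquad P_z:=p_z\Big/\int p_z .$$
If $p_z\ge q>0$, then $P_z$ is a contamination of $q/\int q$ of level at most $2\int(p_z-q)$.

Let $\delta:=c_1k^{-a}$, and put $f_\xi:=P_{\delta\xi}$ for $\xi\in\{-1,1\}^k$. If $c_1\le1/4$ is small enough, then for every $\xi$,
$$f_\xi\in\Sigma(s,R),\qquad H(f_\xi)\le-\frac14\int(f_\xi-1)^2\le-c_2\delta^2,\qquad c_2:=\frac{\alpha_2-\alpha_1^2}{16}. \tag{7.15}$$

We shall construct two priors, each making the $z_I$ independent and identically distributed, with the following properties. They involve a parameter $D\ge1$.

- **(a)** Under the first prior, $P_z$ is a contamination of $\mathbf 1$ with expected level at most $C\delta^2/D$.
- **(b)** Under the second prior, $P_z$ is a contamination of some $f_\xi$ with expected level at most $\epsilon/100$.
- **(c)** The two mixtures of Poisson processes with intensity $4np_z$ are within total variation distance $0.1$.
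- **(d)** $An^{-1/2}=o(\delta^2)$.

Take $D=C_1A$, with $C_1$ so large that $\epsilon_0:=100C\delta^2/D$ satisfies $A\epsilon_0\le c_2\delta^2/4$. By (a), (d), Markov's inequality and (R.1), the event $\{|\widetilde H_n|\le c_2\delta^2/2\}$ has probability at least $0.74$ under the first mixture of the laws $P_z^{\otimes n}$.

The Poisson process has at least $n$ points with probability tending to one, uniformly in $z$. Choosing $n$ of them at random gives a sample from $P_z$. By (c), the same event has probability at least $0.63$ under the second mixture, for large $n$.

By (b), it then has probability at least $0.6$ under some $\epsilon$-contamination of some $f_\xi$. On this event the error is at least $c_2\delta^2/2$, by (7.15). So (a)–(d) give a lower bound of order $\delta^2$.

**Step 3: the term $n^{-3a/(2a+1)}$.** We allow $A=A_n$ as in Remark 2.4. Let $k$ be the smallest power of $2^d$ that is at least $(D^2n^3)^{1/(4a+2)}$. The restriction on $A_n$ gives
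$$Dn^{-1/2}k^{2a}\asymp nD^2/k\to0,$$
which implies (d).

Under the second prior, let $z_I=\pm\delta$ with equal probabilities. There is no contamination, so (b) holds. Under the first prior, let
$$z_I=D\ \text{ with probability }\frac{\delta^2}{D^2+\delta^2},\qquad z_I=-\frac{\delta^2}D\ \text{ otherwise}.$$
Both laws have mean $0$ and variance $\delta^2$. Their moments of order $j\ge3$ are at most $\delta^2D^{j-2}$ in modulus. Taking $q=1-\delta^2/D$ proves (a).

On one cube, let $\Lambda_z$ be the likelihood ratio of intensity $4n(1+z\psi_I)$ with respect to intensity $4n$. Under the latter, $\mathbb E\Lambda_z\Lambda_{z'}=e^{\kappa zz'}$, where $\kappa:=4n\alpha_2/k$. Let $\bar\Lambda_0$ and $\bar\Lambda_1$ be the averages of $\Lambda_z$ under the first and second priors. Expanding the exponential, and using $\kappa D^2\to0$, we find
$$\mathbb E(\bar\Lambda_0-\bar\Lambda_1)^2\le4\delta^4\sum_{j\ge3}\frac{\kappa^jD^{2j-4}}{j!}\le C\delta^4\kappa^3D^2 .$$
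Moreover, $\bar\Lambda_1\ge\Lambda_\delta/2\ge e^{-4n\delta/k}/2\ge1/4$ for large $n$.

Squared Hellinger distance is subadditive over the cubes. Between the two mixtures it is therefore at most $Ck\delta^4\kappa^3D^2\le Cc_1^4$. This proves (c) for small $c_1$. Since $\delta^2\asymp(A^2n^3)^{-a/(2a+1)}$, we obtain the required term and Remark 2.4.

**Step 4: the third term.** Here $A$ is fixed. Put $\ell:=\lceil\log n\rceil$. By Steps 1 and 3, we may assume
$$\{\epsilon/(n\ell)^2\}^{a/(a+1)}\ge\max\{\epsilon,\ n^{-3a/(2a+1)}\}.$$
Let $k$ be the smallest power of $2^d$ that is at least
$$\max\big\{800Dn\ell,\ ((n\ell)^2/\epsilon)^{1/(2a+2)}\big\}.$$
Our assumption implies $\epsilon\le(n\ell)^{-2a}$. Hence $\delta^2\asymp\{\epsilon/(n\ell)^2\}^{a/(a+1)}$, $k=O(n^{3/2})$, and (d) holds.

We match moments of Poisson mixtures, as in Wu and Yang (2016) and Canonne et al. (2022), using explicit priors with unequal contamination levels. Put $\Delta:=k/(400n\ell)\ge2D$ and
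$$W(x):=x(x-\delta)(x-2\delta)\Big(1-\frac xD\Big)\prod_{i=1}^\ell\Big(1-\frac x{i^2\Delta}\Big).$$
Place the mass $\delta^2/W'(x)$ at each of the $\ell+4$ roots of $W$. By Lagrange interpolation, this signed measure annihilates all polynomials of degree at most $\ell+2$.

The signs alternate. They are positive at $0$ and $2\delta$, and negative at $\delta$ and $D$. The mass at $\delta$ has modulus at least $1$. Normalizing the negative and positive parts therefore gives probability laws $\pi_0$ and $\pi_1$ with equal moments up to order $\ell+2$, and does not increase any mass.

For $1\le i\le\ell$,
$$\prod_{j\le\ell,\ j\ne i}\Big|1-\frac{i^2}{j^2}\Big|=\frac{(\ell+i)!\,(\ell-i)!}{2\,\ell!^2}\ge\frac12 .$$
Also $4\delta\le D\le\Delta/2$ and $\prod_{i\ge1}\{1-1/(2i^2)\}>0$. These facts give
$$|W'(D)|\ge D^2/C,\qquad |W'(i^2\Delta)|\ge(i^2\Delta)^3/(CD).$$
Since $\pi_1$ has no mass at $D$, it follows that
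$$\int_{x>2\delta}x\,d\pi_0\le\frac{C\delta^2}D,\qquad \int_{x>2\delta}x\,d\pi_1\le\frac{C\delta^2D}{\Delta^2}\le Cc_1^2D\epsilon. \tag{7.16}$$

Let $z_I+\delta$ have law $\pi_0$ under the first prior and $\pi_1$ under the second. Under the first prior, $z_I\ge0$, and (7.16) with $q=1$ gives (a). Under the second, put $\xi_I=-1$ if $z_I=-\delta$, and $\xi_I=1$ otherwise. Then $p_z\ge p_{\delta\xi}$, and (7.16) gives (b) for small $c_1$.

It remains to check (c). The Poisson process is the superposition of two independent processes, with intensities
$$4n\Big(1-\delta\sum_I\psi_I\Big)\qquad\text{and}\qquad 4n\sum_I(z_I+\delta)\psi_I. \tag{7.17}$$
The first does not depend on $z$. The second depends on $z$ only through its counts in the cubes. These counts are Poisson, with means at most $4n\ell^2\Delta/k=\ell/100$.

Expand $e^{-x}x^j/j!$ in powers of $x$, use the matching moments, and sum over $j$. The distance between the two mixed laws of one count is at most
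$$\sum_{i>\ell}\frac{(\ell/50)^i}{i!}\le\sum_{i>\ell}(e/50)^i\le e^{-2\ell}\le n^{-2}.$$
Over all cubes, the distance is at most $kn^{-2}\to0$. This proves (c) and the theorem. $\Box$

### Proof of Theorem 3.1

**(i)** We may again assume $a\le1/4$. At level $k=k_1$, the numbers $r$ and $L$ are bounded. By (7.14) with $\epsilon=0$, the error on the clean sample is $O_{\mathbb P}(n^{-1/2}+n^{-2a})$. We must bound the effect of the replacements.

Let $g$ and $g'$ be the pilots computed from the clean and the corrupted data. For $T\in\mathcal I_m$, let $n_T$ count the points of $\Pi_1$ removed from or inserted into $T$. Then
$$\sup_T|g-g'|\le Cm\,n_T/N,\qquad \sum_Tn_T\le2\epsilon n .$$

First replace $g$ by $g'$, keeping $\Pi_2$ clean. The coefficients in (1.4) of $Q_I/V(\bar g_I/r)$ are Lipschitz functions of the restriction of $g$ to $I$, in the supremum norm. Applying (7.5) to their differences shows that $\widehat Q_I$ changes by at most $Ck^{-1}\sup_I|g-g'|$. So (1.5) changes by at most
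$$C\sum_{T\in\mathcal I_m}\Big(\frac1m+\frac{J_T}N\Big)\sup_T|g-g'|,$$
where $J_T$ is the number of clean observations of $\Pi_2$ in $T$. Since $N/m\asymp N^{1/3}$, the Poisson tail bound gives $\max_TJ_T\le2BN/m$ with probability tending to one. On that event the change is at most $C\epsilon$.

Next corrupt $\Pi_2$, keeping $g'$ fixed. By (7.5), $|\widehat Q_I|\le C/k$ for every configuration of points. Each replacement affects at most two cubes and one summand of the linear term, so it changes (1.5) by at most $C/N$. The total change is again at most $C\epsilon$.

**(ii)** Step 1 of the preceding proof gives the terms $n^{-1/2}$ and $\epsilon$. Indeed, a contamination of level $\epsilon/100$ alters at most $\epsilon n$ observations with probability at least $0.99$. It remains to obtain $n^{-2a}$ for $a<1/4$. We use the coupling method of Acharya, Sun and Zhang (2021).

Let $k$ be the smallest power of $2^d$ that is at least $Dn$, and put $\delta=c_1k^{-a}$. In (7.17), compare $z=0$ with $z=\delta\xi$, where $\xi$ is uniform on $\{-1,1\}^k$. Put $\tau:=4n\alpha_1\delta/k$. In a given cube, the count $J$ of the second component is Poisson with mean $\tau$ in the first case. In the second case, the count $J'$ is an equal mixture of $0$ and a Poisson variable with mean $2\tau$.

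The two means agree, so the quantile coupling satisfies
$$\mathbb E|J-J'|=\sum_{j\ge1}|\mathbb P(J\ge j)-\mathbb P(J'\ge j)|\le2\,\mathbb E(J-1)_++2\,\mathbb E(J'-1)_+\le3\tau^2 .$$
The two processes can thus be coupled to differ in at most $3k\tau^2\le48n\delta^2/D$ points on average.

Give the points independent uniform marks, with shared points receiving the same mark. Each process has at least $n$ points with probability tending to one, and we retain the $n$ points with the smallest marks. One insertion or deletion changes at most one retained point. Align the shared points and apply a common random permutation. Up to $o(1)$ in total variation, this couples a uniform sample with a sample from the mixture of the $f_\xi^{\otimes n}$.

With probability at least $0.99-o(1)$, the two samples differ in at most $\epsilon_0n$ places, where $\epsilon_0:=4800\delta^2/D$. Given the uniform sample, the adversary draws the second sample from this coupling and substitutes it whenever the budget $\epsilon_0n$ allows.

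Choose the constant $D$ so that $A\epsilon_0\le c_2\delta^2/4$. Then $\delta^2\asymp n^{-2a}$ and $An^{-1/2}=o(\delta^2)$. By (R.2), the event $\{|\widetilde H_n|\le c_2\delta^2/2\}$ has probability at least $0.7$ under a clean sample from some $f_\xi$, for large $n$. By (7.15), the error on that event is at least $c_2\delta^2/2$. $\Box$
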